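\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\Filt}{\mathrm{Filt}}
\newcommand{\Var}{\mathrm{Var}}

\title{Optimizing non-Lipschitz functions of persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a persistence-based loss is definable in an o-minimal structure and locally Lipschitz, bounded runs of stochastic subgradient descent are known to have convergent loss values and critical limit points. The Lipschitz condition excludes natural losses, such as persistent entropy, whose gradients blow up when a bar vanishes. We extend the theorem to definable losses that are only locally H\"older, with any exponent, and in particular to continuous semi-algebraic losses. The extension requires a condition on the lengths of the steps, which is automatic in the Lipschitz case and can be enforced by a simple safeguard. For the unmodified algorithm with non-degenerate noise and a regularly decreasing learning rate $(\alpha_k)$, we find the exact threshold: the theorem holds for all definable locally $\beta$-H\"older losses if and only if $\sum_k\alpha_k^{\beta/(1-\beta)}<\infty$. Thus $2/3$ is the smallest exponent for which the usual square-summability condition suffices.
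\end{abstract}

\section{Introduction}

Losses built from persistence diagrams are a common way of imposing topological priors on a model. They are neither convex nor smooth, and they are usually minimized by stochastic subgradient descent. The basic guarantee for this practice is Theorem~4.2 of Carri\`ere, Chazal, Glisse, Ike and Kannan \cite{CCGIK}, which rests on the work of Davis, Drusvyatskiy, Kakade and Lee \cite{DDKL}. It says that, for a definable and locally Lipschitz loss, the loss values along a bounded run converge and the limit points are critical.

Later work has obtained finer conclusions, such as a complexity bound for a gradient sampling method \cite{LCLO}, convergence of the deterministic iterates for steps of order $1/k$ \cite{LaiSong}, and rates for constant steps \cite{ChSch}. All of these keep the Lipschitz condition, as does the statement in the recent survey \cite{survey}. Yet the condition fails for fractional powers of bar lengths, and for persistent entropy \cite{entropy}, which is used in losses---see, e.g., \cite{KP}. The results we know for non-Lipschitz functions assume convexity \cite{Grimmer}, or concern gradient sampling on directionally Lipschitz functions \cite{BurkeLin}.

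There is a structural obstacle. The proof in \cite{DDKL} compares the iterates with a differential inclusion by taking convex combinations of subgradients at nearby points. When subgradients are unbounded, this loses too much: a continuous definable function can increase strictly along a segment at each point of which such combinations approach zero \cite[Remark~9]{BDLS}. Moreover, the iterates no longer move at bounded speed, so it is not clear that they have limit curves at all.

\paragraph{Contributions and organization of the article.}
We replace the Lipschitz condition by H\"older continuity. After recalling the setting (Section~\ref{sec:pers}), we construct H\"older vector fields whose scalar products with all subgradients stay under control, however large the subgradients are. Testing the iterations against these fields gives both compactness and descent (Section~\ref{sec:geom}). This leads to three results.
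\begin{itemize}
\item Theorem~\ref{thm:main} extends \cite[Theorem~4.2]{CCGIK} to definable locally H\"older losses, in any o-minimal structure. It has one additional assumption, on the lengths of the steps, which always holds for Lipschitz losses.
\item Theorem~\ref{thm:noise} shows that this assumption also holds for $\beta$-H\"older losses if the noise is non-degenerate and $\sum_k\alpha_k^{\beta/(1-\beta)}<\infty$. Theorem~\ref{thm:sharp} shows that this summability condition is necessary.
\item Corollary~\ref{cor:safe} shows that a resampling safeguard enforces the assumption for every $\beta>0$, with no further condition on the noise or on summability.
\end{itemize}

Our vector fields are modeled on those of Lipschitz stratification theory \cite{Par,NV}. That theory requires a polynomially bounded structure, and it was brought to subgradient methods, for Lipschitz functions, in \cite{LaiSong,ChSch}. Limits of gradients in definable families were studied in \cite{Sch}. We obtain our fields from the selection theorem of Fefferman and Shvartsman \cite{FS}, and we sum them along the iterates by Young's method \cite{Young}. The longer proofs are in the Appendix.

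\section{Filtrations and functions of persistence}\label{sec:pers}

We use the framework of \cite{CCGIK}. The filtrations of a finite simplicial complex $K$ form the convex set $\Filt_K$ of vectors $F\in\bR^{|K|}$ with $F_\tau\le F_\sigma$ whenever $\tau\subseteq\sigma$. Given a total order on $K$ compatible with $F$ and with inclusion, the persistence algorithm returns $n_1$ pairs of simplices and $n_2$ unpaired simplices, where $n_1,n_2$ depend only on $K$. Replacing the simplices by their values gives the diagram $\Pers(F)\in(\bR^2)^{n_1}\times\bR^{n_2}$, diagonal points included. Once its points are sorted, it does not depend on the chosen order, and the map $\Pers$ is semi-algebraic \cite[Sections~2 and~3.2]{CCGIK}.

A \emph{function of persistence} is a real function $E$ that is invariant under reordering the points of a diagram. We allow its domain to be any open set with the same invariance. Given an open set $A\subseteq\bR^d$ and a family of filtrations $\Phi\colon A\to\Filt_K$ whose diagrams lie in this domain, the associated loss is
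\[
\cL=E\circ\Pers\circ\Phi\colon A\to\bR .
\]
It is definable when $E$ and $\Phi$ are. For $\beta\in(0,1]$ we write $[f]_\beta=\sup_{x\ne x'}\|f(x)-f(x')\|/\|x-x'\|^\beta$, and we call $f$ \emph{$\beta$-H\"older} if this is finite.

\begin{proposition}\label{prop:holder}
If $\Phi$ is locally Lipschitz and $E$ is locally $\beta$-H\"older, then $\cL$ is locally $\beta$-H\"older.
\end{proposition}

\begin{proof}
This is the stability argument of \cite{vines}. A segment $[F,F']$ in $\Filt_K$ splits into finitely many closed segments, on each of which a single total order is compatible with all the filtrations. Following the pairs along these segments matches the points of $\Pers(F)$ and $\Pers(F')$ so that no coordinate moves by more than $\|F-F'\|_\infty$. Hence, for compact $Q\subset A$, the reorderings of the diagrams of $\Phi(Q)$ form a compact set. Since $E$ is $\beta$-H\"older on this set, the matching shows that $\cL$ is $\beta$-H\"older on $Q$.
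\end{proof}

\section{Differential properties of definable H\"older functions}\label{sec:geom}

\subsection{Background on o-minimal geometry and selections}

Fix an o-minimal structure on the real field. We freely use definable choice, $C^1$ cell decomposition and uniform finiteness---see, e.g., \cite{Coste}. If the restriction of $f$ to a submanifold $M$ is $C^1$, its gradient is denoted by $\nabla_Mf$.

For a continuous function $f$, the \emph{Clarke subdifferential} $\partial f(x)$ is the closed convex hull of the sums $y+y^\infty$. Here $y$ is a limit of Fr\'echet subgradients at points tending to $x$, and $y^\infty$ is a limit of such subgradients multiplied by positive scalars tending to $0$ \cite[Definition~1]{BDLS}. This set may be empty or unbounded. It is the usual Clarke subdifferential where $f$ is locally Lipschitz, and it is $\{\nabla f(x)\}$ where $f$ is $C^1$. It depends definably on the point and the parameter in a definable family.

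We need four known facts.
\begin{itemize}
\item[(F1)] For a definable family of functions $\varphi_\lambda\colon[0,1]\to\bR$, there is $C$ such that $\int_0^1|\varphi_\lambda'|\le C\sup|\varphi_\lambda|$ for all $\lambda$. Indeed, a uniformly bounded number of points cuts $[0,1]$ into open intervals on which $\varphi_\lambda$ is $C^1$ and monotone.
\item[(F2)] The Hausdorff limit of a convergent sequence of compact sets taken from one definable family is definable \cite{MS,LionSp}.
\item[(F3)] If $f\colon\bR^d\to\bR$ is continuous and definable, then $\bR^d$ has a finite partition into definable $C^1$ manifolds $M$ such that, for $x\in M$, every $y\in\partial f(x)$ has orthogonal projection $\nabla_Mf(x)$ on $T_xM$ \cite[Corollary~9]{BDLS}. Consequently, for a definable curve $\xi$ and all but finitely many $u$, one has $(f\circ\xi)'(u)=\langle\xi'(u),y\rangle$ for all $y\in\partial f(\xi(u))$.
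\item[(F4)] Assign a nonempty compact convex subset of $\bR^d$ to each point of a metric space. If this assignment has a $1$-Lipschitz selection on every subset of at most $2^d$ points, then it has a $C_d$-Lipschitz selection on the whole space, where $C_d$ depends only on $d$ \cite[Theorem~1.1]{FS}.
\end{itemize}

\subsection{Vector fields and critical points}

We will rescale the loss, so we work with sequences of functions.

\begin{definition}
Let $B\subset\bR^d$ be a closed ball. A sequence $f_n\colon\bR^d\to\bR$ is \emph{$\beta$-tame with limit $g$ on $B$} if the $f_n$ belong to one definable family of continuous functions, $\sup_n[f_n]_\beta<\infty$, and $f_n\to g$ uniformly on $B$.
\end{definition}

\begin{proposition}\label{prop:fields}
Let $(f_n)$ be $\beta$-tame with limit $g$ on $B$, and let $\theta\in(0,1)$ be rational. After passing to a subsequence, $B$ has a finite partition into definable $C^1$ submanifolds, on each of which $g$ is $C^1$, with the following property. For every piece $M$, every $x\in M$ and every $w\in T_xM$, there are a constant $C$, numbers $\varepsilon_n\to0$ and maps $V_n\colon B\to\bR^d$ such that $[V_n]_\theta\le C$, $V_n(x)\to w$, and
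\begin{equation}\label{eq:field}
|\langle V_n(z),y\rangle-\langle w,\nabla_Mg(x)\rangle|\le C\|z-x\|^{\beta\theta}+\varepsilon_n
\qquad(z\in B,\ y\in\partial f_n(z)).
\end{equation}
\end{proposition}

\begin{proof}
Given in the Appendix.
\end{proof}

Two features matter below: the bound does not involve $\|y\|$, and $\theta$ can be close to $1$ however small $\beta$ is.

\begin{definition}\label{def:crit}
A point $x$ is \emph{$\theta$-critical} for $f$ if no neighborhood $U$ of $x$ carries a $\theta$-H\"older vector field $V$ such that $\langle V(z),y\rangle\ge1$ for all $z\in U$ and $y\in\partial f(z)$. It is \emph{critical} if it is $\theta$-critical for some $\theta\in(0,1)$.
\end{definition}

Considering constant fields shows that a critical point satisfies $0\in\overline{\mathrm{Conv}}\,\partial f(U)$ for all its neighborhoods $U$. If $f$ is Lipschitz near $x$, this gives $0\in\partial f(x)$ by upper semicontinuity. Conversely, $0\in\partial f(x)$ clearly makes $x$ critical. So \emph{wherever $f$ is locally Lipschitz, Definition~\ref{def:crit} is the notion used in \cite{CCGIK,DDKL}}. At other points, the algorithm can converge to a point with $0\notin\partial f(x)$, as shown in Section~\ref{sec:illus}. Unlike the convex hull condition alone, our notion has a Sard property.

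\begin{corollary}\label{cor:sard}
Let $f\colon\bR^d\to\bR$ be definable and $\beta$-H\"older, and let $\theta\in(0,1)$ be rational. Then $f$ takes finitely many values on the $\theta$-critical points of any bounded set.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:fields} to $f_n=f$ and a ball containing the set in its interior. Suppose that $x\in M$ is an interior point of the ball with $\nabla_Mf(x)\ne0$, and choose $w$ with $\langle w,\nabla_Mf(x)\rangle=2$. For large $n$, the field $V_n$ shows that $x$ is not $\theta$-critical. Finally, $\{x\in M:\nabla_Mf(x)=0\}$ is a finite union of connected $C^1$ cells, and $f$ is constant on each of them.
\end{proof}

\subsection{Chains of subgradient steps}

A \emph{chain} for $f$ is a finite sequence $x_0,\dots,x_m$, together with data $\alpha_k\ge0$ and $y_k,z_k,e_k\in\bR^d$, such that
\[
x_{k+1}=x_k-\alpha_ky_k-e_k,\qquad y_k\in\partial f(z_k)\qquad(0\le k<m).
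\]
A \emph{subchain} is its restriction to an interval of indices. For $p\in(1,2)$, set
\begin{gather*}
c_k=\alpha_k+\|e_k\|+\|x_{k+1}-x_k\|^p+\|z_k-x_k\|^p,\\
\Var_p=\max_{i_0<\dots<i_l}\sum_{j<l}\|x_{i_{j+1}}-x_{i_j}\|^p,
\qquad
\omega_p=\Var_p+\sum_k\|z_k-x_k\|^p .
\end{gather*}
We call $\sum_kc_k$ the \emph{cost} of the chain. The next lemma is a form of Young's inequality \cite{Young}.

\begin{lemma}\label{lem:young}
Let $1<p<1+\theta<2$. There is $C_{p,\theta}$ such that, for every chain and every vector field $V$ defined at its points $x_k,z_k$,
\[
\Big|\Big\langle V(x_0),x_m-x_0+\sum_ke_k\Big\rangle+\sum_k\alpha_k\langle V(z_k),y_k\rangle\Big|
\le C_{p,\theta}[V]_\theta\Big(\omega_p^{(1+\theta)/p}+\omega_p^{\theta/p}\sum_k\|e_k\|\Big).
\]
\end{lemma}

Together with Proposition~\ref{prop:fields}, it shows that limits of chains satisfy the energy inequality of a gradient flow.

\begin{proposition}\label{prop:energy}
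Let $(f_n)$ be $\beta$-tame with limit $g$ on $B$, and let $p\in(1,2)$. For each $n$, take a chain for $f_n$ whose points $x_k,z_k$ lie in $B$. Assume that, as $n\to\infty$,
\[
\Var_p+\sum_kc_k=O(1),\qquad\max_kc_k\to0,\qquad\max_j\Big\|\sum_{k<j}e_k\Big\|\to0 .
\]
If the first points tend to $a$, the last points tend to $b$, and $\sum_k\alpha_k\to T$, then
\[
g(b)\le g(a)\qquad\text{and}\qquad\|b-a\|^2\le T\,(g(a)-g(b)).
\]
\end{proposition}

Both statements are proved in the Appendix. The bound on $\Var_p$ assumed in Proposition~\ref{prop:energy} replaces the bound on the speed that is available for Lipschitz functions. A rescaling argument derives it from the proposition itself.

\begin{proposition}\label{prop:apriori}
Let $f\colon\bR^d\to\bR$ be definable and $\beta$-H\"older, let $Q$ be bounded, and let $p\in(1,2)$ satisfy $p\ge2-\beta$. There is $C$ such that $\Var_p\le C\sum_kc_k$ for every chain for $f$ whose points $x_k$ lie in $Q$.
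\end{proposition}

\begin{proof}
The cost is additive, and chains of zero cost are constant. It therefore suffices to bound the ratio $\Lambda=\|x_m-x_0\|^p/\sum_kc_k$ over chains of positive cost. Suppose that $\Lambda\to\infty$ along a sequence of chains. Replace each one by a subchain of largest ratio, and put $r=\|x_m-x_0\|$. By maximality, $\Var_p\le\Lambda\sum_kc_k=r^p$.

The map $x\mapsto(x-x_0)/r$ turns this chain into a chain for
\[
\tilde f(x)=r^{-\beta}\big(f(x_0+rx)-f(x_0)\big),
\qquad\text{with}\quad
\tilde y_k=r^{1-\beta}y_k,\quad\tilde\alpha_k=r^{\beta-2}\alpha_k,\quad\tilde e_k=e_k/r .
\]
The new chain starts at $0$, ends on the unit sphere, and has $\Var_p\le1$. Since $r$ is bounded and $p\ge2-\beta\ge1$, its cost is $O(r^{-p}\sum_kc_k)=O(1/\Lambda)$, which tends to $0$. In particular, all its points eventually lie in the ball of radius $2$.

The functions $\tilde f$ belong to the definable family $x\mapsto(f(a+rx)-f(a))/h$ with parameters $a\in\bR^d$ and $r,h>0$. They vanish at $0$ and satisfy $[\tilde f]_\beta=[f]_\beta$, so a subsequence is $\beta$-tame on that ball. After a further extraction, the last points converge to a unit vector $b$. Proposition~\ref{prop:energy} with $T=0$ gives $b=0$, a contradiction.
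\end{proof}

\section{Minimization of H\"older functions of persistence}\label{sec:min}

\subsection{Stochastic subgradient descent}

We study the iterations
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_k(y_k+\zeta_k),\qquad y_k\in\partial\cL(z_k)\qquad(k\ge1).
\end{equation}
The standard algorithm has $z_k=x_k$. Other choices are used only in Corollary~\ref{cor:safe}. Let $(\cF_k)$ be increasing $\sigma$-algebras such that $x_k$ is $\cF_k$-measurable and $\zeta_k$ is $\cF_{k+1}$-measurable. The assumptions of \cite{CCGIK,DDKL} are the following.
\begin{enumerate}
\item The learning rate satisfies $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\item Almost surely, the $x_k$ stay in a compact subset of $A$, which may be random. For $A=\bR^d$, this means that they are bounded.
\item $\bE[\zeta_k\mid\cF_k]=0$ and $\bE[\|\zeta_k\|^2\mid\cF_k]\le\sigma(x_k)$, for a function $\sigma$ that is bounded on bounded sets.
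\end{enumerate}
Let $n^+$ be the least index such that $\sum_{n\le k<n^+}\alpha_k\ge1$. Our substitute for bounded subgradients is:
\begin{enumerate}
\item[4.] Almost surely, there is $p\in(1,2)$ such that
\[
\sum_{n\le k<n^+}\big(\|\alpha_ky_k\|^p+\|z_k-x_k\|^p\big)\longrightarrow0\qquad(n\to\infty).
\]
\end{enumerate}
Since $\alpha_k\to0$, we have
\begin{equation}\label{eq:window}
\sum_{n\le k<n^+}\alpha_k\to1,\qquad\sum_{n\le k<n^+}\alpha_k^s\to0\quad\text{for every }s>1 .
\end{equation}
So, for the standard algorithm, Assumption~4 holds whenever $\alpha_k^{\kappa}\|y_k\|$ is bounded for some $\kappa\in[0,1/2)$. In particular, it follows from Assumptions~1 and~2 when $\cL$ is locally Lipschitz. The next theorem therefore contains \cite[Theorem~4.2]{CCGIK}.

\begin{theorem}\label{thm:main}
Let $A\subseteq\bR^d$ be open, and let $\cL\colon A\to\bR$ be definable in an o-minimal structure and locally H\"older, for instance a loss $E\circ\Pers\circ\Phi$ with these properties. Under Assumptions~1--4, with probability one, $(\cL(x_k))_k$ converges and every limit point of $(x_k)_k$ is critical for $\cL$.
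\end{theorem}

All proofs in this section use the same localization. A countable exhaustion of $A$ allows us to work on the event that all $x_k$ lie in a fixed compact set $Q\subset A$. Choose a semi-algebraic Lipschitz function $\chi$ with compact support in $A$ that equals $1$ near $Q$, and extend $f=\chi\cL$ by zero. Then $f$ is definable, agrees with $\cL$ near $Q$, and is $\beta$-H\"older on $\bR^d$ for some $\beta>0$. If $\cL$ is locally $\beta$-H\"older for a given $\beta$, that exponent can be used.

\begin{proof}
Put $e_k=\alpha_k\zeta_k$. By Assumptions~1 and~3, the martingales with increments
\[
\mathbf 1_{x_k\in Q}\,e_k\qquad\text{and}\qquad\mathbf 1_{x_k\in Q}\big(\|e_k\|-\bE[\|e_k\|\mid\cF_k]\big)
\]
are bounded in $L^2$. Hence, almost surely on our event, $\sum_ke_k$ converges and $\sum_{n\le k<n^+}\|e_k\|$ is bounded in $n$. Fix such a run satisfying Assumption~4. Increasing $p$ preserves that assumption, so we take $p\ge2-\beta$. Fix a rational $\theta\in(p-1,1)$.

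For large $n$, the \emph{window} $x_n,\dots,x_{n^+}$ is a chain for $f$ contained in a fixed ball. The windows have bounded cost, and $c_k\to0$. By Proposition~\ref{prop:apriori}, they also have bounded $\Var_p$. Thus Proposition~\ref{prop:energy}, with $f_n=f$, applies after extraction to any sequence of subchains of windows with $n\to\infty$. This has two consequences.

\smallskip
(a) \emph{The numbers $\delta_n=\max_{n\le j\le n^+}f(x_j)-f(x_n)$ tend to $0$.} This is the first inequality of Proposition~\ref{prop:energy}.

\smallskip
(b) \emph{If $x_n\to a$ and $f(x_{n^+})-f(x_n)\to0$ along a subsequence, then $a$ is $\theta$-critical.} Let $b$ be a limit point of a sequence $x_{j_n}$ with $n\le j_n\le n^+$. Applying the proposition before and after $j_n$ gives $f(a)\ge f(b)\ge f(a)$, and its second inequality then gives $b=a$. So the windows shrink to $a$. Choose $p'\in(p,1+\theta)$. A window of diameter $D$ has $\Var_{p'}\le D^{p'-p}\Var_p$, so $\omega_{p'}\to0$. For any $\theta$-H\"older field $V$ near $a$, Lemma~\ref{lem:young} with exponent $p'$ now gives
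\[
\sum_{n\le k<n^+}\alpha_k\langle V(z_k),y_k\rangle\to0 .
\]
For a field as in Definition~\ref{def:crit}, these sums would be at least $1$. This proves (b).

\smallskip
We finish with the usual level-crossing argument, as in \cite{DDKL}. Suppose that $f(x_k)$ does not converge. By Corollary~\ref{cor:sard}, there are $\liminf f(x_k)<v<v'<\limsup f(x_k)$ such that no $\theta$-critical point in $Q$ has its value in $[v,v']$. For large $n$, if $f(x_n)\in[v,v']$ then $f(x_{n^+})\le f(x_n)$, since otherwise (a) and (b) would produce such a point. Also $\delta_n\le v'-v$ for large $n$. Hence, for large $n$, $f(x_n)\le v'$ implies $f(x_{n^+})\le v'$. Iterating from a large $n$ with $f(x_n)\le v'$ and using (a), we get $\limsup f(x_k)\le v'$, a contradiction.

So $f(x_k)$ converges, and (b) applies to every limit point.
\end{proof}

\subsection{Explicit conditions for convergence}

Assumption~4 refers to the run. We now give two ways of guaranteeing it in advance. Call a random vector \emph{$\rho$-diffuse} if each of its coordinates has a conditional density bounded by $\rho$, given the other coordinates.

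\begin{lemma}\label{lem:tail}
Let $f\colon\bR^d\to\bR$ be definable and $\beta$-H\"older, with $\beta<1$. There is $C$ such that, for every $\rho$-diffuse vector $Z$, the function $f$ is almost surely $C^1$ near $Z$, and
\[
\bP(\|\nabla f(Z)\|>G)\le C\rho\,G^{-1/(1-\beta)}\qquad(G>0).
\]
\end{lemma}

\begin{proof}
Let $O$ be the open set of points near which $f$ is $C^1$. Its complement is a finite union of cells of dimension less than $d$. Each of these meets every line in some coordinate direction at most once, so $Z\in O$ almost surely.

The set $\{x\in O:|\partial_if(x)|>G/\sqrt d\}$ meets a line parallel to the $i$th axis in a number of open intervals that is bounded independently of the line and of $G$. On such an interval $\partial_if$ has constant sign, so its length $\ell$ satisfies $G\ell/\sqrt d\le[f]_\beta\ell^\beta$. Thus $\ell=O(G^{-1/(1-\beta)})$. Condition on the other coordinates and sum over $i$.
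\end{proof}

Say that the noise is \emph{non-degenerate} if $y_k$ is $\cF_k$-measurable and, conditionally on $\cF_k$, the vector $\zeta_k$ is $\rho$-diffuse for a constant $\rho$ independent of $k$. Diffuseness can be obtained by adding an independent isotropic Gaussian vector of any fixed positive variance to the noise.

\begin{theorem}\label{thm:noise}
Let $\cL$ be definable and locally $\beta$-H\"older, with $0<\beta<1$. Consider the standard algorithm under Assumptions~1--3, with non-increasing learning rate and non-degenerate noise. If
\begin{equation}\label{eq:threshold}
\sum_k\alpha_k^{\beta/(1-\beta)}<\infty,
\end{equation}
then the conclusion of Theorem~\ref{thm:main} holds. Condition \eqref{eq:threshold} is automatic for $\beta\ge2/3$. For $\alpha_k=k^{-\gamma}$ with $1/2<\gamma\le1$, it reads $\beta>1/(1+\gamma)$.
\end{theorem}

\begin{proof}
Since $\sum_k\alpha_k=\infty$, condition \eqref{eq:threshold} forces $\beta>1/2$. If $\beta>2/3$, replace it by $2/3$, for which \eqref{eq:threshold} is part of Assumption~1. Then $q=1/(1-\beta)$ lies in $(2,3]$, and $\beta q=q-1$. Choose $p\in(1/\beta,2)$, so that $p<q<2p$.

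Localize, and put $Y_k=\alpha_k\|\nabla f(x_{k+1})\|$. Given $\cF_k$, the point $x_{k+1}$ is $(\rho/\alpha_k)$-diffuse. Lemma~\ref{lem:tail} gives
\[
\bP(Y_k>u\mid\cF_k)\le C\alpha_k^{q-1}u^{-q}=C(\alpha_k^\beta/u)^q\qquad(u>0).
\]
Let $Z_k=\min(Y_k,1)^p$. Integrating this tail, using $p<q$ and $2p>q$ respectively, we obtain
\[
\bE[Z_k\mid\cF_k]\le C'\alpha_k^{\beta p},\qquad\bE[Z_k^2]\le C'\alpha_k^{q-1}.
\]
By \eqref{eq:threshold}, the martingale $\sum_k(Z_k-\bE[Z_k\mid\cF_k])$ converges almost surely. As $\beta p>1$, it follows from \eqref{eq:window} that $\sum_{n\le k<n^+}Z_k\to0$. In particular $Y_k\to0$, and $Z_k=Y_k^p$ for large $k$. On the event that the run stays in $Q$, we have $\|\alpha_{k+1}y_{k+1}\|\le Y_k$. This proves Assumption~4.
\end{proof}

For smaller exponents, or degenerate noise, one can discard subgradients that are too large and sample a nearby gradient instead, an idea borrowed from gradient sampling \cite{BLO}. Assume that $\alpha_k>0$, and fix
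\[
\frac{1-\beta}{2-\beta}<\kappa<\frac12 .
\]
At step $k$, the \emph{safeguarded algorithm} first tries a subgradient at $x_k$, if there is one. As long as it has found no subgradient of norm at most $\alpha_k^{-\kappa}$, and at most $k$ times, it draws a fresh uniform point in $A\cap(x_k+\alpha_k^{1-\kappa}[-1,1]^d)$ and tries the gradient there. The last point and subgradient tried are used as $z_k$ and $y_k$ in \eqref{eq:sgd}. For a locally Lipschitz loss, the safeguard acts only finitely often under Assumptions~1 and~2.

\begin{corollary}\label{cor:safe}
Let $\cL$ be definable and locally $\beta$-H\"older, for any $\beta\in(0,1)$. Under Assumptions~1--3, the conclusion of Theorem~\ref{thm:main} holds for the safeguarded algorithm.
\end{corollary}

\begin{proof}
Localize. For large $k$ and $x_k\in Q$, the cube lies in an open subset of $A$ on which $f=\cL$. By Lemma~\ref{lem:tail}, a draw then fails with probability at most $C\alpha_k^{\kappa-1+\kappa/(1-\beta)}$. The exponent is positive, so for large $k$ all $k$ draws fail with probability at most $2^{-k}$. By the Borel--Cantelli lemma, $\|\alpha_ky_k\|+\|z_k-x_k\|=O(\alpha_k^{1-\kappa})$ almost surely. Assumption~4 follows from \eqref{eq:window}, with $1/(1-\kappa)<p<2$.
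\end{proof}

\subsection{Examples of definable H\"older functions of persistence}

Let $\Phi$ be a Vietoris--Rips or sublevel sets family, which is semi-algebraic and Lipschitz \cite{CCGIK}. Write $\ell_i=|d_i-b_i|$ for the lengths of the finite bars. Proposition~\ref{prop:holder} applies to the following functions.

\paragraph{Persistent entropy.}
On the open set where $\ell=\sum_i\ell_i$ is positive, let $E=-\sum_i(\ell_i/\ell)\log(\ell_i/\ell)$. This function is definable by \cite{Wilkie}. It is not Lipschitz where a bar shrinks to the diagonal, which is what minimizing it encourages. It is, however, locally $\beta$-H\"older for every $\beta<1$. Theorem~\ref{thm:noise} thus applies with every non-increasing learning rate that satisfies Assumption~1.

\paragraph{Fractional total persistence.}
For $0<\beta<1$, the penalty $E=\sum_i\ell_i^\beta$ interpolates between total persistence and the number of bars of positive length. It is definable and $\beta$-H\"older. With $\alpha_k=1/k$, Theorem~\ref{thm:noise} covers $\beta>1/2$, and Corollary~\ref{cor:safe} covers every $\beta$.

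\paragraph{Continuous semi-algebraic functions.}
These are locally H\"older by the \L ojasiewicz inequality. For a semi-algebraic loss, continuity is therefore the only regularity that Theorem~\ref{thm:main} requires.

\section{Illustrations of sharpness}\label{sec:illus}

\paragraph{The summability condition.}
Theorem~\ref{thm:noise} has a converse, already in the plane.

\begin{theorem}\label{thm:sharp}
Let $0<\beta<1$. Let $(\alpha_k)$ be non-increasing and satisfy Assumption~1, with $\alpha_{k+1}/\alpha_k\to1$. Suppose that \eqref{eq:threshold} fails. Then there are a definable, locally $\beta$-H\"older loss $\cL=E\circ\Pers\circ\Phi$ on $\bR^2$ and a run of the standard algorithm with bounded non-degenerate noise, satisfying Assumptions~2 and~3, such that almost surely $(\cL(x_k))_k$ does not converge and $(x_k)_k$ has a non-critical limit point. The loss is semi-algebraic if $\beta$ is rational, and definable in the real exponential field in general.
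\end{theorem}

The proof is in the Appendix. The loss has a sharp minimum that keeps the iterates at distance about $\alpha_k$. A thin cusp ends at this minimum, and the gradient inside it has size about $1/\alpha_k$ at that distance. The iterates hit the cusp with probability of order $\alpha_k^{\beta/(1-\beta)}$, and each hit throws them at least a fixed distance away.

\paragraph{The notion of critical point.}
At points where the loss is not Lipschitz, the conclusion of Theorem~\ref{thm:main} cannot be strengthened to $0\in\partial\cL(x)$. Let
\[
\cL(u,v)=\sqrt{|v|}-\frac{u^3}{u^2+v^2},\qquad\cL(0,0)=0 .
\]
The second term is Lipschitz, and its gradient vanishes for $u=0$, $v\ne0$. So $x_k=(0,(-1)^kk^{-2/3})$ is a noiseless gradient sequence for $\alpha_k=2k^{-1/3}(k^{-2/3}+(k+1)^{-2/3})$. It satisfies Assumptions~1--4 with any $p\in(3/2,2)$, and it tends to the origin.

Now $\cL(u,0)=-u$, so Fr\'echet subgradients on the axis $v=0$ have first coordinate $-1$. Off this axis, gradients have bounded first coordinate, and their norm tends to infinity at the origin. Hence $\partial\cL(0,0)\subseteq\{-1\}\times\bR$.

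\section{Conclusion}

The convergence theorem for persistence-based losses extends to definable H\"older functions, and the series $\sum_k\alpha_k^{\beta/(1-\beta)}$ decides when non-degenerate noise is enough to guarantee it. Like the original theorem, our results concern loss values and limit points. We have not proved rates, or convergence of the iterates themselves. We also do not know whether, for the standard algorithm, Assumption~4 can be weakened to $\alpha_ky_k\to0$.

\appendix

\section*{Proof of Proposition~\ref{prop:fields}}

Write $f_n=f_{\lambda_n}$, where $(f_\lambda)$ is a definable family of continuous functions. Put $H=\sup_n[f_n]_\beta$ and $N=2^d$. By (F2), applied to graphs, $g$ is definable.

\paragraph{Step 1: a definable set of extendable vectors.}
Fix $\lambda$, and let $(x,w,a)\in B\times\bR^d\times\bR$. Call a vector field $V$ on a set $Z$, with $x\in Z\subseteq B$, \emph{adapted} to $(x,w,a)$ if $|a|\le1$, $V(x)=w$, $\|V\|\le1$ on $Z$, and
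\[
|\langle V(z),y\rangle-a|\le|f_\lambda(z)-f_\lambda(x)|^\theta\qquad(z\in Z,\ y\in\partial f_\lambda(z)).
\]
Let $\Gamma_\lambda$ be the set of triples $(x,w,a)$ such that, for all $\xi_1,\dots,\xi_N\in B$, there is an adapted field on $\{x,\xi_1,\dots,\xi_N\}$ with $[V]_\theta\le1$. Since $N$ is fixed and $\theta$ is rational, the $\Gamma_\lambda$ form a definable family. They are uniformly bounded and contain all triples $(x,0,0)$.

For $(x,w,a)\in\Gamma_\lambda$, the values allowed for $V(z)$ form a nonempty compact convex set for each $z\in B$; at $z=x$ this set is $\{w\}$. By (F4), for the metric $\|z-z'\|^\theta$, there is an adapted field on all of $B$ with $[V]_\theta\le C_d$.

Pass to a subsequence along which the closures of the $\Gamma_{\lambda_n}$ have a Hausdorff limit $\Gamma$. It is definable by (F2). Let $S(x)\subseteq\bR^{d+1}$ be the linear span of $\{(w,a):(x,w,a)\in\Gamma\}$, which depends definably on $x$.

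Every $(x,w,a)\in\Gamma$ is a limit of triples $(x_n,w_n,a_n)\in\Gamma_{\lambda_n}$. Their adapted fields satisfy $[V_n]_\theta\le C_d$, $V_n(x)\to w$, and
\[
|\langle V_n(z),y\rangle-a|\le H^\theta\|z-x\|^{\beta\theta}+H^\theta\|x-x_n\|^{\beta\theta}+|a_n-a|
\qquad(z\in B,\ y\in\partial f_n(z)).
\]
Taking linear combinations gives such fields, with other constants, for every $(w,a)\in S(x)$. It remains to find a partition such that
\begin{equation}\label{eq:tangent}
(w,\langle w,\nabla_Mg(x)\rangle)\in S(x)\qquad(x\in M,\ w\in T_xM).
\end{equation}

\paragraph{Step 2: curves.}
We claim that if $\gamma\colon[0,1]\to B$ is definable, and both $\gamma$ and $g\circ\gamma$ are $C^1$, then $(\gamma'(u),(g\circ\gamma)'(u))\in S(\gamma(u))$ for some $u$.

For $R>0$, let $I_{\lambda,R}$ be the set of $u$ at which $f_\lambda\circ\gamma$ is differentiable and
\[
\big(\gamma(u),\ \gamma'(u)/R,\ (f_\lambda\circ\gamma)'(u)/R\big)\notin\Gamma_\lambda .
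\]
For $u\in I_{\lambda,R}$, choose points $\xi_1(u),\dots,\xi_N(u)\in B$ that witness this failure, definably in $(\lambda,R,u)$. For other $u$, put $\xi_i(u)=\gamma(u)$. Let $\xi_0=\gamma$, and denote coordinates by superscripts. Let $\mu(u)$ be $(1-\theta)^{-1}$ times the sum of the absolute values of the derivatives at $u$ of all the functions
\[
\xi_i^l,\qquad f_\lambda\circ\xi_0,\qquad|\xi_i^l-\xi_j^l|^{1-\theta},\qquad|f_\lambda\circ\xi_i-f_\lambda\circ\xi_0|^{1-\theta}.
\]
These form definable families with parameters $(\lambda,R)$. For $\lambda=\lambda_n$, they are bounded independently of $n$ and $R$. By (F1), $\int_0^1\mu\le C_1$, where $C_1>0$ depends on neither $n$ nor $R$.

A definable function $\varphi$ of one variable satisfies
\[
|\varphi'|=(1-\theta)^{-1}|\varphi|^\theta\,\big|(|\varphi|^{1-\theta})'\big|
\]
outside a finite set. This is the chain rule where $\varphi\ne0$, and both sides vanish in the interior of the zero set. Combining it with (F3), we get, for all but finitely many $u$,
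\begin{gather*}
\|\xi_i'\|\le\mu,\qquad|(f_\lambda\circ\xi_0)'|\le\mu,\qquad\|\xi_i'-\xi_j'\|\le\mu\,\|\xi_i-\xi_j\|^\theta,\\
|\langle\xi_i',y\rangle-(f_\lambda\circ\xi_0)'|\le\mu\,|f_\lambda(\xi_i)-f_\lambda(\xi_0)|^\theta\qquad(y\in\partial f_\lambda(\xi_i)).
\end{gather*}
If moreover $\mu(u)\le R$, then $V(\xi_i(u))=\xi_i'(u)/R$ is a well-defined adapted field with $[V]_\theta\le1$. By the choice of the witnesses, this forces $u\notin I_{\lambda,R}$. Hence $I_{\lambda_n,R}$ has measure at most $C_1/R$.

Take $R=2C_1$. By (F1) and uniform convergence, $\int_0^1|(f_n\circ\gamma-g\circ\gamma)'|\to0$. So there are points $u_n\notin I_{\lambda_n,R}$ at which this derivative exists and tends to $0$. Any limit point $u$ of $(u_n)$ satisfies $(\gamma(u),\gamma'(u)/R,(g\circ\gamma)'(u)/R)\in\Gamma$. This proves the claim.

\paragraph{Step 3: the partition.}
We show by induction on the dimension that every definable subset of $B$ has a partition satisfying \eqref{eq:tangent}. Decompose the subset into $C^1$ cells on which $g$ is $C^1$. There is nothing to check for points. A cell of dimension $j\ge1$ is the image of an open set $U\subseteq\bR^j$ under a definable $C^1$ diffeomorphism $\psi$. By Step~2, the definable set
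\[
U_i=\{v\in U:(\partial_i\psi(v),\partial_i(g\circ\psi)(v))\notin S(\psi(v))\}
\]
contains no nontrivial segment parallel to the $i$th axis. It thus has empty interior, and its closure has dimension less than $j$. The manifold $M=\psi(U\setminus\bigcup_i\overline{U_i})$ satisfies \eqref{eq:tangent} by linearity. The rest of the cell has dimension less than $j$, and the induction hypothesis applies to it. \qed

\section*{Proof of Lemma~\ref{lem:young}}

Put $\Delta_k=x_{k+1}-x_k$ and $\eta=(1+\theta)/p>1$. Since $\alpha_ky_k=-\Delta_k-e_k$, the left-hand side is the absolute value of
\[
\sum_k\langle V(z_k)-V(x_0),e_k\rangle
+\sum_k\langle V(z_k)-V(x_k),\Delta_k\rangle
+\sum_k\langle V(x_k)-V(x_0),\Delta_k\rangle .
\]
We bound the three sums in absolute value. As $\|z_k-x_0\|\le2\omega_p^{1/p}$, the first is at most $2[V]_\theta\,\omega_p^{\theta/p}\sum_k\|e_k\|$. As $a^\theta b\le(a^p+b^p)^\eta$ for $a,b\ge0$, the second is at most $[V]_\theta\,\omega_p^\eta$.

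For the third, associate with indices $0=i_0<\dots<i_l=m$ the sum
\[
\sum_{j<l}\langle V(x_{i_j})-V(x_0),x_{i_{j+1}}-x_{i_j}\rangle .
\]
It vanishes for $l=1$. If $l\ge2$, some interior index $i_j$ satisfies
\[
\|x_{i_j}-x_{i_{j-1}}\|^p+\|x_{i_{j+1}}-x_{i_j}\|^p\le2\omega_p/(l-1).
\]
Removing it changes the sum by $\langle V(x_{i_j})-V(x_{i_{j-1}}),x_{i_{j+1}}-x_{i_j}\rangle$, whose absolute value is at most $[V]_\theta(2\omega_p/(l-1))^\eta$. Removing the interior indices one at a time bounds the third sum by $[V]_\theta(2\omega_p)^\eta\sum_{l\ge1}l^{-\eta}$. \qed

\section*{Proof of Proposition~\ref{prop:energy}}

Fix a rational $\theta\in(p-1,1)$, and take the subsequence and the partition given by Proposition~\ref{prop:fields}. We omit the index $n$ from the data of the $n$th chain.

\paragraph{Step 1: a limit curve.}
Put $s_j=\Var_p(x_0,\dots,x_j)+\sum_{k<j}c_k$, and let $L>0$ bound these numbers for all $n$. By Minkowski's inequality, appending the step from $x_j$ to $x_{j+1}$ increases $\Var_p^{1/p}$ by at most $\|x_{j+1}-x_j\|$. Hence $\tau_n=\max_j(s_{j+1}-s_j)$ tends to $0$.

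For $s\in[0,L]$, let $j_n(s)$ be the largest $j$ with $s_j\le s$, and put
\[
X_n(s)=x_{j_n(s)},\qquad t_n(s)=\sum_{k<j_n(s)}\alpha_k .
\]
Since $\Var_p$ is superadditive, the subchain from $j_n(s)$ to $j_n(s+h)$ satisfies
\begin{equation}\label{eq:clock}
\omega_p+\sum_k(\alpha_k+\|e_k\|)\le h+\tau_n .
\end{equation}
By the Arzel\`a--Ascoli argument, a subsequence of $(X_n,t_n)$ converges uniformly to a pair $(X,t)$. Here $X$ is a continuous curve in $B$ from $a$ to $b$, and $t$ is non-decreasing and $1$-Lipschitz, with $t(0)=0$ and $t(L)=T$.

\paragraph{Step 2: motion along the pieces.}
Fix $s<L$. Let $M$ be the piece containing $x=X(s)$, and put $G=\nabla_Mg(x)$. Write $\Delta$ for increments between $s$ and $s+h$. Given $w\in T_xM$, apply Lemma~\ref{lem:young} to the fields $V_n$ of Proposition~\ref{prop:fields} and to the subchains in \eqref{eq:clock}. On these subchains, $\|z_k-x\|\le2h^{1/p}+o(1)$ and $\sum_ke_k\to0$. Letting $n\to\infty$ and using \eqref{eq:field}, we get
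\begin{equation}\label{eq:motion}
|\langle w,\Delta X+G\,\Delta t\rangle|\le C\big(h^{(1+\theta)/p}+h^{1+\theta/p}+h^{1+\beta\theta/p}\big)=o(h)\qquad(h\downarrow0),
\end{equation}
where $C$ may depend on $x$ and $w$ but not on $h$.

A subset of $\bR$ has only countably many points that are isolated from the right, and there are finitely many pieces. So, for all $s$ outside a countable set, there is a sequence $h\downarrow0$ along which $X(s+h)\in M$. Along this sequence, the component of $\Delta X$ normal to $T_xM$ is $o(\|\Delta X\|)$, because $M$ is a $C^1$ submanifold. By \eqref{eq:motion}, applied to a basis of $T_xM$, the tangential component is $-G\,\Delta t+o(h)$, which is $O(h)$. Therefore
\[
\Delta X=-G\,\Delta t+o(h),\qquad\Delta(g\circ X)=-\|G\|^2\Delta t+o(h).
\]

\paragraph{Step 3: integration.}
For $v\in\bR^d$, consider the continuous function $\phi=g\circ X+\langle v,X\rangle-\frac14\|v\|^2t$. Along the sequences of Step~2,
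\[
\Delta\phi=-\|G+v/2\|^2\Delta t+o(h).
\]
So the lower right Dini derivative of $\phi$ is at most $0$ outside a countable set.

This implies $\phi(L)\le\phi(0)$, by the following classical argument. Otherwise, for some $\varepsilon>0$, the function $\phi_\varepsilon(s)=\phi(s)-\varepsilon s$ satisfies $\phi_\varepsilon(L)>\phi_\varepsilon(0)$. Choose a level strictly between these two values that $\phi_\varepsilon$ does not take on the countable set. At the last time at which $\phi_\varepsilon$ takes this level, the lower right derivative of $\phi$ is at least $\varepsilon$, a contradiction.

We have shown that
\[
g(b)-g(a)+\langle v,b-a\rangle-\tfrac14\|v\|^2T\le0\qquad\text{for all }v\in\bR^d .
\]
Taking $v=0$ gives $g(b)\le g(a)$. If $T=0$, the inequality forces $b=a$. If $T>0$, take $v=2(b-a)/T$. \qed

\section*{Proof of Theorem~\ref{thm:sharp}}

Assumption~1 and the failure of \eqref{eq:threshold} force $\beta<2/3$. If $\beta<1/2$, replace it by $1/2$, for which \eqref{eq:threshold} still fails. Then $q=1/(1-\beta)$ lies in $[2,3)$, and $\sum_k\alpha_k^{q-1}=\infty$.

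\paragraph{The loss.}
Let
\[
\cL(u,v)=3|u|+|v|+h(u,v),\qquad h(u,v)=\min\{|v|/|u|,\ |u|^{q-1},\ 1\},\qquad h(0,v)=0 .
\]
This is a persistence-based loss: let $K$ consist of two isolated vertices, and put $\Phi(u,v)=(-|u|,|v|)$ and $E(e_1,e_2)=\cL(\min(e_1,e_2),\max(e_1,e_2))$.

For fixed $v$, the function $h$ is continuous and piecewise $C^1$ in $u$, with $|\partial_uh|\le2$. Since $(q-1)(1-\beta)=\beta$, we also have, for $u\ne0$,
\[
|h(u,v)-h(u,v')|\le\min\{|v-v'|/|u|,\ |u|^{q-1}\}\le|v-v'|^\beta .
\]
So $\cL$ is locally $\beta$-H\"older. At points off the axes near which it is $C^1$,
\begin{equation}\label{eq:drift}
1\le\operatorname{sign}(u)\,\partial_u\cL\le5,\qquad1\le\operatorname{sign}(v)\,\partial_v\cL\le1+1/|u| .
\end{equation}
In the cusp $\mathcal C=\{0<|v|<|u|^q<1\}$, we have $|\partial_v\cL|=1+1/|u|$. At the other such points with $|u|<1$, we have $|\partial_v\cL|=1$.

\paragraph{The noise.}
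Start at such a $C^1$ point, and let $\cF_k$ be generated by the noise before step $k$. Write $x_k=(u_k,v_k)$ and $(\bar u_k,\bar v_k)=x_k-\alpha_k\nabla\cL(x_k)$. Call step $k$ \emph{central} if $|\bar v_k|\le2\alpha_k$. Given $\cF_k$, draw the two coordinates of $\zeta_k$ independently, as follows.
\begin{itemize}
\item The first is uniform on the set of $s\in[-\frac12,\frac12]$ with $|\bar u_k/\alpha_k-s|\ge\frac18$ and $|\bar u_k/\alpha_k+s|\ge\frac18$. This set is symmetric and has length at least $\frac12$.
\item The second is uniform on $[-3,3]$ if the step is central, and on $[-\frac12,\frac12]$ otherwise.
\end{itemize}
This noise is centered, bounded and $2$-diffuse. Almost surely, \eqref{eq:drift} applies at every iterate.

\paragraph{The run is bounded.}
By construction and \eqref{eq:drift},
\[
\alpha_k/8\le|u_{k+1}|\le\max\{|u_k|-\alpha_k/2,\ 6\alpha_k\}.
\]
Since $\sum_k\alpha_k=\infty$, the inequality $|u_{k+1}|\le6\alpha_k$ holds for arbitrarily large $k$. Once $\alpha_k/\alpha_{k+1}\le13/12$, it passes from $k$ to $k+1$. Hence $|u_k|\le7\alpha_k$ for all large $k$.

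For $k\ge2$, the bound $|u_k|\ge\alpha_k/8$ gives $|\bar v_k|\le\max\{|v_k|-\alpha_k,\ \alpha_k+8\}$. A central step has $|v_{k+1}|\le5\alpha_k$, and any other step has $|v_{k+1}|\le|\bar v_k|+\alpha_k/2$. Therefore $|v_{k+1}|\le\max\{|v_k|,\ 8+5\alpha_1\}$, and Assumption~2 holds.

\paragraph{The cusp is visited infinitely often.}
At a central step, $v_{k+1}$ is uniform on an interval of length $6\alpha_k$ that contains $[-\alpha_k,\alpha_k]$. For large $k$, the event $0<|v_{k+1}|<(\alpha_k/8)^q$ implies $x_{k+1}\in\mathcal C$. So, at late central steps,
\[
\bP(x_{k+1}\in\mathcal C\mid\cF_k)\ge\frac{\alpha_k^{q-1}}{3\cdot8^q}.
\]
Consider the event that $\mathcal C$ is visited only finitely often. On this event, $|\partial_v\cL(x_k)|=1$ for large $k$, so each late non-central step decreases $|v_k|$ by at least $\alpha_k/2$. There are thus infinitely many central steps. After a late one we have $|v_{k+1}|\le5\alpha_k$, and since $\alpha_{k+1}/\alpha_k\to1$, one of the next eleven steps is central again. As $(\alpha_k)$ is non-increasing and $\sum_k\alpha_k^{q-1}=\infty$, it follows that $\sum_k\bP(x_{k+1}\in\mathcal C\mid\cF_k)=\infty$ on this event. By L\'evy's conditional Borel--Cantelli lemma, the event has probability zero.

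\paragraph{Failure of convergence.}
At a late visit to $\mathcal C$, we have $|v_k|\le|u_k|\le7\alpha_k$, and
\[
|v_{k+1}|\ge\alpha_k/|u_k|-|v_k|-3\alpha_k\ge\tfrac17-10\alpha_k .
\]
Hence $\liminf\cL(x_k)=0$ and $\limsup\cL(x_k)\ge1/7$. Moreover, the run has a limit point $(0,v)$ with $|v|\ge1/7$. Near this point, $\cL=3|u|+|u|^{q-1}+|v|$ is Lipschitz with $\partial_v\cL=\operatorname{sign}(v)$, so the point is not critical. \qed

\end{document}
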